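# Spectral Clustering with Perturbed Data and No Eigengap

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often quantized before they are clustered, and the quantizer must be chosen before the spectrum of the data is known. Existing perturbation bounds for spectral clustering, however, depend on an eigengap. We ask what can be guaranteed without one. For a fixed Gaussian kernel and $n$ samples from any density bounded above and below on a cube, we show that independent noise of variance $\sigma^2$ changes an expected $O(\sqrt n\,\sigma^2+n^{-1/2})$ fraction of the labels. The first term is sharp, so the standard algorithm needs $\frac14\log_2 n+O(1)$ dithered bits per coordinate to reach a fixed accuracy. A debiased algorithm needs only a constant number. Finally, in any dimension and at any bandwidth, we show that every entry of every eigenvector is polynomially conditioned as a function of the data, although most eigengaps can be superpolynomially small.

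## 1 Introduction

When data are spread over a network, the cost of learning from them is governed by the precision with which they must be sent. Huang, Yan, Jordan and Taft [1] studied this tradeoff for spectral clustering. They proposed to bound the mis-clustering rate $\eta$ by a function of the noise variance $\sigma^2$, and to invert the bound in order to choose a quantizer. They observed that the gap $\nu$ between the second and third eigenvalues is often too small for classical perturbation theory to be useful. Their own approximate bound is sharper, but it still divides by eigenvalue differences of the unperturbed data.

Later analyses share this feature. The bounds for representative points [2, 3], compressed measurements [4], random edge deletions [5] and perturbed metric measure spaces [6] all involve a gap. Ageev and Aizenbud [7] allow multiple eigenvalues, but they control a spectral subspace that ends at a gap of the limiting operator. This does not determine an individual eigenvector in the subspace, or its signs. The restriction appears natural, since a tie in the population makes clustering unstable under resampling [8].

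Quantization, though, compares two versions of the *same* sample, and a sample breaks ties. In this paper we determine the worst-case mis-clustering rate when nothing is assumed about the spectrum:

- For the algorithm of [1], the worst-case rate is $\min(1,\sqrt n\,\sigma^2)$ once $\sigma$ exceeds a multiple of $n^{-1/2}$ (Propositions 1 and 6). The critical noise level is $n^{-1/4}$.
- The factor $\sqrt n$ is caused by a removable bias. With a dithered quantizer of step $\Delta$, a corrected algorithm has rate $O(\Delta+n^{-1/2})$ (Proposition 4). The term $\Delta$ is unavoidable even for densities that have a gap.
- Inverse-polynomial perturbations, even adversarial ones, preserve all entries of all eigenvectors to small relative error (Proposition 5).

To our knowledge, no bound of these kinds was previously available without a gap. The closest precedents concern other quantities. Caponnetto and Rakhlin [9] show that empirical risk minimizers are asymptotically stable under changes to $o(\sqrt n)$ samples, without assuming a unique population minimizer. Koltchinskii and Giné [10] describe the limiting $n^{-1/2}$ fluctuations of kernel eigenvalues, including multiple ones. Lower bounds on gaps are known for matrices with independent entries [11], whereas here only the points are random.

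Section 2 describes the model and Section 3 gives the upper bounds. Section 4 shows that the rates are tight, and Section 5 concludes. Proofs are in the Appendix.

## 2 Spectral bipartitioning and the perturbation model

### 2.1 Background on the algorithm

Let $x_1,\dots,x_n\in\mathbb R^d$, $n\ge3$, be the rows of $X$, and let $k(x,y)=\exp(-\|x-y\|^2/2h^2)$. As in [1], set
$$K_{ij}=k(x_i,x_j),\qquad D=\mathrm{diag}\Big(\sum\nolimits_jK_{ij}\Big),\qquad L=I-D^{-1}K.$$
Let $1=\theta_1>\theta_2\ge\dots\ge\theta_n\ge0$ be the eigenvalues of $D^{-1}K$, and let $\nu=\theta_2-\theta_3$. The eigenvectors $\mathbf v_l$ are scaled so that $\mathbf v_l^TD\mathbf v_l=1$. The *standard algorithm* splits the points by the signs of $\mathbf v_2$.

The *mis-clustering rate* $\eta$ of a labeling is the fraction of points on which it differs from the output of the standard algorithm on $X$, minimized over the two ways of naming the clusters.

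### 2.2 Input data and their perturbation

We observe $\tilde X=X+W$, with rows $\tilde x_i=x_i+w_i$. Write $Q=[0,1]^d$. We use two assumptions.

**A.** The entries of $W$ are i.i.d. and independent of $X$, with mean zero, variance $\sigma^2$ and fourth moment at most $\kappa\sigma^4$.

**B.** The $x_i$ are i.i.d. from a distribution $\mu$ on $Q$ whose density lies between $1/\phi$ and $\phi$.

Assumption A is the noise model of [1]. Assumption B requires no smoothness, margin or cluster structure. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,h,\phi,\kappa$.

Our main example is the $b$-bit *dithered quantizer* [12], with step $\Delta=1/(2^b-1)$. For each coordinate $x$, the sender and receiver share an independent uniform variable $U\in[-\frac12,\frac12)$. The sender transmits the integer $m$ nearest to $x/\Delta+U$, and the receiver forms $\tilde x=\Delta(m-U)$. The error is uniform on $[-\Delta/2,\Delta/2]$ and independent of $x$, so A holds with $\sigma^2=\Delta^2/12$.

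## 3 Mis-clustering rate without an eigengap

### 3.1 Upper bounding the rate of the standard algorithm

**Proposition 1.** *Under A and B, the standard algorithm applied to $\tilde X$ satisfies*
$$\mathrm E\eta\le C\big(\sqrt n\,\sigma^2+n^{-1/2}\big).$$

**Remark.** Sampling separates tied eigenvalues by about $n^{-1/2}$. Noise shifts them by about $\sigma^2$, because its first-order effects average out. The main term is the ratio of these two scales. Inserting $\nu\approx n^{-1/2}$ and $\|\tilde L-L\|_F\approx\sigma$ into the classical bound [1, Eq. (2)] would allow only $\sigma\ll n^{-1/2}$.

### 3.2 Perturbation of the second eigenfunction

We work with operators on a fixed function space, in the spirit of [13]. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $k_x=k(x,\cdot)$. A unit vector $u\in\mathcal H$ extends to an entire function with $|u(z)|\le\exp(\|\mathrm{Im}\,z\|^2/h^2)$. In particular, its derivatives of each order are uniformly bounded on $\mathbb R^d$.

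Let $\Omega=(-2,3)^d$, and let $\mathcal F$ be the Sobolev space $H^{2d+3}(\Omega)$, which embeds in $C^{d+2}(\bar\Omega)$. Its dual $\mathcal F^*$ is a Hilbert space with norm $\|\cdot\|_*$. For $\pi\in\mathcal F^*$, define a function $D_\pi$ and an operator $T_\pi$ on $\mathcal H$ by
$$D_\pi(x)=\pi(k_x),\qquad \langle u,T_\pi u'\rangle=\pi(uu'/D_\pi).\tag{1}$$

If $\pi$ is a probability measure on $[-1,2]^d$, then $c\le D_\pi\le1$ on $\Omega$. Hence, within a fixed distance of this convex set of measures, $T_\pi$ is compact and self-adjoint, and the map $\pi\mapsto T_\pi$ has bounded first and second derivatives. The derivative of $\langle u,T_\pi u'\rangle$ in a direction $\xi\in\mathcal F^*$ is $\xi(A_{u,u'})$, where
$$A_{u,u'}(x)=\frac{u(x)u'(x)}{D_\pi(x)}-\pi\Big(k_x\frac{uu'}{D_\pi^2}\Big).\tag{2}$$

Let $\mu_n$ be the empirical measure of $X$, and let $T=T_{\mu_n}$. The nonzero eigenvalues of $T$ are those of $D^{-1}K$, and an eigenfunction $g$ gives the eigenvector $(g(x_i)/D_{ii})_i$. The standard algorithm therefore labels $x_i$ by the sign of $g(x_i)$, where $g$ is the unit second eigenfunction.

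Put $\gamma=\min(\theta_1-\theta_2,\theta_2-\theta_3)$ and
$$S(y)=\big\|(\theta_2+\mathrm i\gamma-T)^{-1}k_y\big\|,\qquad \rho(y)=|g(y)|/S(y),$$
with $\rho=0$ if $\gamma=0$. We will see that a perturbation of $T$ smaller than $\rho(y)/8$ cannot change the label at $y$. The next lemma is the main estimate.

**Lemma 2.** *Under B, for every $y\in Q$ and $\tau>0$,*
$$\mathrm P(\nu\le\tau)\le \mathrm P(\rho(y)\le\tau)\le C\sqrt n\,\tau+Ce^{-cn}.$$

It converts any operator error into a mis-clustering rate.

**Lemma 3.** *Assume B. Let $W$ be independent of $X$, with $\|w_i\|\le1$ and $\mathrm E\|w_i\|\le\ell$. Let $\hat T$ be a random compact self-adjoint operator with $\mathrm E[\|\hat T-T\|^2\mid X,w_i]\le\epsilon^2$ for each $i$. Label point $i$ by the sign of $\hat g(\tilde x_i)$, where $\hat g$ is the second eigenfunction of $\hat T$. Then*
$$\mathrm E\eta\le C(\sqrt n\,\epsilon+\ell+n^{-1/2}).$$

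### 3.3 Removing the bias of quantization

Fix a smooth cutoff $\zeta$ that equals 1 on $Q$ and has compact support in $\Omega$. Given dithered data, define $\hat\mu\in\mathcal F^*$ by
$$\hat\mu(\psi)=\frac{\Delta^d}{n}\sum_{i=1}^n\ \sum_{m\in\{0,1,\dots\}^d}\partial_1\cdots\partial_d(\zeta\psi)\big(\tilde x_i-(m+\tfrac12\mathbf 1)\Delta\big).\tag{3}$$
This is the classical inversion formula for uniform deconvolution; see [15]. The sum is finite, so $T_{\hat\mu}$ has finite rank. The *debiased algorithm* labels point $i$ by the sign of the second eigenfunction of $T_{\hat\mu}$ at $\tilde x_i$.

**Proposition 4.** *Under B, for $\Delta\le c$, the debiased algorithm satisfies $\mathrm E\eta\le C(\Delta+n^{-1/2})$.*

**Remark.** Dithering has been used to recover the planted labels of a two-component mixture [16]. Here there need be no planted labels. The algorithm reproduces the partition of the sample even when sampling fluctuations alone selected that partition.

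### 3.4 Perturbation of all the eigenvectors

The constants above depend on the dimension and the bandwidth. Our last upper bound is polynomial in all parameters, and uses a weaker assumption.

**B′.** $X$ lies in $[0,1]^{n\times d}$. Either its rows are independent with densities at most $\phi$, or each entry has conditional density at most $\phi$ given the others.

**Proposition 5.** *There is an absolute constant $C$ with the following property. Assume B′, let $0<\delta<1$, and put $\Lambda=(nd\phi(h+h^{-1})/\delta)^C$. With probability at least $1-\delta$, simultaneously for all $W$ with $\|W\|_\infty:=\max|W_{ia}|\le1/\Lambda$, the Laplacian of $X+W$ has simple spectrum, and its eigenvectors can be signed so that*
$$|\tilde v_{li}-v_{li}|\le\tfrac12\Lambda\|W\|_\infty\,|v_{li}|\qquad\text{for all }l,i.$$
*In particular, $\eta=0$.*

**Remarks.** (i) Thus $O(\log\Lambda)$ bits per coordinate preserve the signs of all $n$ eigenvectors.

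(ii) No bound of the form (matrix error)/(gap) can give this. For fixed $d$ and $h$, truncating the series for $e^{\langle x,y\rangle/h^2}$ at degree $m$ approximates $K$ entrywise within $Ce^{-m}$ by a matrix of rank at most $(m+1)^d$. Hence $\theta_l\le C\exp(-l^{1/d})$, and most gaps are superpolynomially small.

(iii) The proof bounds the distance to the set of ill-posed inputs, as [17] does for algebraic problems. Our set is not algebraic, so we use growth estimates for entire functions in place of degrees.

## 4 Tightness of the bounds

**Proposition 6.** *For every $d\ge2$ and $h>0$, there are $\phi$ and two distributions satisfying B with the following properties.*

*(a) For the first, if A holds with $|W_{ia}|\le\kappa\sigma$ and $Cn^{-1/2}\le\sigma\le c$, then the standard algorithm has $\mathrm E\eta\ge c\min(1,\sqrt n\,\sigma^2)$.*

*(b) For the second, $T_\mu$ has a simple second eigenvalue. If $Cn^{-1/2}\le\Delta\le c$, every labeling computed from the dithered data has $\mathrm E\eta\ge c\Delta$.*

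Consider a target rate $\eta^*$ with $Cn^{-1/2}\le\eta^*\le c$, and dithered quantizers with $\Delta\le c$. For $d\ge 2$ and $\phi$ large enough, the following numbers of bits per coordinate are therefore necessary and sufficient over the class B.

| Algorithm | Bits per coordinate |
|---|---|
| Standard | $\frac14\log_2n+\frac12\log_2(1/\eta^*)+O(1)$ |
| Best possible, attained by debiasing | $\log_2(1/\eta^*)+O(1)$ |

## 5 Conclusion

A quantizer for spectral clustering can be chosen without knowledge of the spectrum. For the standard algorithm the price is a quarter of a bit per coordinate for each doubling of the sample. After debiasing, the price does not grow with the sample.

The analysis has limits. The constants in Propositions 1 and 4 come partly from a compactness argument and are not explicit. We have not determined the sharp rate for $\sigma\ll n^{-1/2}$, or the best exponent in Proposition 5. The lower bounds on bits concern the dithered quantizer, and do not cover arbitrary encoders.

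## References

[1] L. Huang, D. Yan, M. I. Jordan, and N. Taft, "Spectral clustering with perturbed data," in *NIPS*, 2008.

[2] D. Yan, L. Huang, and M. I. Jordan, "Fast approximate spectral clustering," in *KDD*, 2009.

[3] D. Yan, Y. Wang, J. Wang, G. Wu, and H. Wang, "Fast communication-efficient spectral clustering over distributed data," arXiv:1905.01596, 2019.

[4] B. Hunter and T. Strohmer, "Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements," arXiv:1011.0997, 2010.

[5] P. Peng and Y. Yoshida, "Average sensitivity of spectral clustering," arXiv:2006.04094, 2020.

[6] V. Divol, "Spectral stability of empirical metric-measure Laplacians," arXiv:2608.23150, 2026.

[7] D. Ageev and Y. Aizenbud, "Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds," arXiv:2611.23573, 2026.

[8] S. Ben-David, U. von Luxburg, and D. Pál, "A sober look at clustering stability," in *COLT*, 2006.

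[9] A. Caponnetto and A. Rakhlin, "Stability properties of empirical risk minimization over Donsker classes," *JMLR*, vol. 7, 2006.

[10] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli*, vol. 6, 2000.

[11] H. Nguyen, T. Tao, and V. Vu, "Random matrices: tail bounds for gaps between eigenvalues," *Probability Theory and Related Fields*, vol. 167, 2017.

[12] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Transactions on Information Theory*, vol. 39, 1993.

[13] L. Rosasco, M. Belkin, and E. De Vito, "On learning with integral operators," *JMLR*, vol. 11, 2010.

[14] K. Uhlenbeck, "Generic properties of eigenfunctions," *American Journal of Mathematics*, vol. 98, 1976.

[15] P. Groeneboom and G. Jongbloed, "Density estimation in the uniform deconvolution model," *Statistica Neerlandica*, vol. 57, 2003.

[16] J. Chen and Y. Yang, "One-bit clustering for two component sub-Gaussian mixture models," arXiv:2606.21873, 2026.

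[17] P. Bürgisser, F. Cucker, and M. Lotz, "The probability that a slightly perturbed numerical analysis problem is difficult," *Mathematics of Computation*, vol. 77, 2008.

[18] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, 1973.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

## 6 Appendix

We first establish four auxiliary lemmas, and then prove the results of the main text.

### Perturbation at a point

Suppose $\gamma>0$. Let $R$ equal $(\theta_2-T)^{-1}$ on $g^\perp$, with $Rg=0$. The spectral theorem gives $\|R\|\le1/\gamma$ and
$$\rho(y)\le\gamma,\qquad \|Rk_y\|\le\sqrt2\,S(y),\qquad S(y)\le |g(y)|/\gamma+\|Rk_y\|.\tag{4}$$

**Lemma 7.** *Let $V$ be compact and self-adjoint with $\|V\|\le\gamma/8$. Then $T'=T+V$ has a simple second eigenvalue, with an eigenfunction $g+z$ such that $z\perp g$ and $\|z\|\le1/4$. If $S'$ is the function $S$ for $T'$, then*
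$$|z(y)-\langle Rk_y,Vg\rangle|\le6S(y)\|V\|^2/\gamma,\qquad S'(y)\le2S(y).$$
*If $\|V\|<\rho(y)/8$, then $g+z$ and $g$ have the same sign at $y$.*

*Proof.* By Weyl's inequality, $s=\theta_2'-\theta_2$ satisfies $|s|\le\|V\|$, and $|\gamma'-\gamma|\le2\|V\|$. The component of the new eigenfunction $g'$ orthogonal to $g$ is $R(V-s)g'$, whose norm is at most $\|g'\|/4$. We may therefore scale $g'$ to be $g+z$, and then
$$z=RVg+R(V-s)z.$$
This gives $\|z\|\le2\|V\|/\gamma$. Pairing with $k_y$ and using (4) gives the first inequality. It follows that $|z(y)|\le3S(y)\|V\|$, which proves the claim about signs. Finally, the resolvent identity gives $S'(y)\le(1+4\|V\|/\gamma')S(y)\le2S(y)$. ∎

### Moving groups of points

Let $\alpha=2^{-d-1}/\phi$, and cut $Q$ into $J$ congruent cubes $Q_j$. A data set in $Q$, together with disjoint index sets $I_1,\dots,I_J$, is *regular* if $|I_j|\ge\alpha n/J$ and $x_i\in Q_j$ for all $i\in I_j$. A *move* translates all the points of one $I_j$ at unit speed along one coordinate axis. There are $Jd$ moves, and along each of them $\|\dot T\|,\|\ddot T\|\le C$.

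**Lemma 8.** *There are constants $J$ and $c_0>0$ such that the following holds for every regular data set with $\gamma>0$. First, $\max_Q|g|\ge c$. Second, if $u$ is a unit eigenfunction for $\theta_3$, or $u=Rk_y/\|Rk_y\|$ with $y\in Q$, then some move has $|\langle u,\dot Tg\rangle|\ge c_0$.*

*Proof. Step 1: $g$ and $u$ are not small on $Q$.* For Lipschitz $\psi\ge0$, regularity gives
$$\mu_n(\psi)\ge\alpha\int_Q\psi-\sqrt d\,J^{-1/d}\,\mathrm{Lip}(\psi).\tag{5}$$
For any $f\in\mathcal H$ we have $\mu_n(f^2)\le\langle f,Tf\rangle\le C\max_Qf^2$. Applying (5) to $f^2$, for unit $f$ in a fixed three-dimensional subspace, shows that $\theta_3\ge c$ for all large $J$. Hence unit eigenfunctions for $\theta_2$ and $\theta_3$ have maximum modulus at least $c$ on $Q$.

Now let $u=Rk_y/\|Rk_y\|$. The top eigenfunction $D_{\mu_n}/\|D_{\mu_n}\|$ is at least $c$ at $y$, so $\|Rk_y\|\ge c$. Also
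$$\theta_2=\langle u,Tu\rangle+u(y)/\|Rk_y\|.$$
Thus $\max_Q|u|\ge c$ in this case too. These constants do not depend on $J$.

*Step 2: a non-constancy property.* Let $\pi$ be a probability measure with support $Q$, and let $u,u'\ne0$ satisfy $\langle u,T_\pi u'\rangle=0$. We claim that $A_{u,u'}$ is not constant on $Q$. This use of a product of eigenfunctions is familiar from proofs of generic simplicity [14].

By (2), $\pi(A_{u,u'})=0$, so the constant would be zero. Then $f=uu'/D_\pi^2$ would satisfy $f(x)=\pi(k_xf)/\pi(k_x)$ on $Q$. Evaluating at a maximum point shows that $f$ is constant on $Q$. Since $\pi(fD_\pi)=\langle u,T_\pi u'\rangle=0$, we get $uu'=0$ on $Q$. This is impossible for nonzero entire functions.

*Step 3: uniformity.* There is $c'>0$ such that $\max_Q\|\nabla A_{u,g}\|_\infty\ge c'$ for all large $J$, all regular data sets and all $u$ as in the statement. Otherwise, take a sequence with $J\to\infty$ along which this maximum tends to zero. Along a subsequence, $\mu_n$ converges weakly to some $\pi$, which has support $Q$ by (5). Along a further subsequence, $u$ and $g$ converge weakly in $\mathcal H$, and hence in $C^1(Q)$. Their limits are nonzero by Step 1, and the identity $\langle u,Tg\rangle=0$ passes to the limit. This contradicts Step 2.

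The second derivatives of $A_{u,g}$ are bounded independently of $J$. We can therefore fix $J$ so large that some $\partial_aA_{u,g}$ has constant sign and modulus at least $c'/2$ on a whole cube $Q_j$. For the corresponding move,
$$|\langle u,\dot Tg\rangle|=\Big|\frac1n\sum_{i\in I_j}\partial_aA_{u,g}(x_i)\Big|\ge\frac{\alpha c'}{2J}.\qquad∎$$

### Small values and zeros of entire functions

In Lemmas 9 and 10, the constants are absolute.

**Lemma 9.** *Let $f\le0$ be subharmonic on $|z|<4$, with $\max_{|z|\le1}f\ge-m$. For $\mathcal E\subset[0,1]$ of positive measure and $0<r\le1$,*
$$\frac1{|\mathcal E|}\int_{\mathcal E}|f|\le Cm\log\frac2{|\mathcal E|},\qquad \int_0^1\Big[\max_{|w|\le r}f(x+w)-f(x)\Big]dx\le Cmr\log\frac2r .$$

*Proof.* By the Riesz decomposition [19], $-f$ is the Green potential of a positive measure $\omega$ plus a nonnegative harmonic function. Evaluating at a point of the unit disc where $f\ge-m$ shows that $\omega(|z|\le3)\le Cm$. The harmonic function and the potential of the remaining mass are nonnegative and harmonic on $|z|<3$, so Harnack's inequality applies to them. Thus, on $|z|\le2$,
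$$f(z)=\int_{|s|\le3}\log|z-s|\,d\omega(s)+H(z),\qquad |H|+|\nabla H|\le Cm.$$
Both claims follow by Fubini's theorem. Indeed, for every $s$, the mean of $\log(1/|x-s|)$ over $\mathcal E$ is at most $1+\log(2/|\mathcal E|)$, and $\int_0^1\log(1+r/|x-s|)\,dx\le Cr\log(2/r)$. ∎

**Lemma 10.** *Let $F$ be entire on $\mathbb C^N$, with $|F|\le1$ when $\|\mathrm{Im}\,Z\|_\infty\le4$. Suppose $|F(X^*)|\ge e^{-B}$ for some $X^*\in[0,1]^N$.*

*(a) Every probability density $q\le\phi^N$ on $[0,1]^N$ satisfies $\int q\log(1/|F|)\le CBN\log(2\phi)$.*

*(b) Let $N=nd$, let $X$ satisfy B′, and let $r\le1$. The probability that $F$ has a complex zero $Z$ with $\|Z-X\|_\infty\le r/2$ is at most $CBN^2\phi\log(2\phi)\,r\log(2/r)$.*

*Proof.* (a) We use the ray argument of [18]. Let $\mathcal E$ be the part of the cube where $\log|F|\le-t$. In polar coordinates about $X^*$, some segment from $X^*$ to the boundary meets $\mathcal E$ in at least a fraction $|\mathcal E|/N$ of its length. Lemma 9 on this segment gives $t\le CB\log(2N/|\mathcal E|)$. Hence $\int_{\mathcal E}q\le2N\phi^Ne^{-t/(CB)}$. Integrating the minimum of this bound and 1 over $t$ proves (a).

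(b) Let $f_j(Z)$ be the maximum of $\log|F(Z+w)|$ over complex $w$ supported on the first $j$ coordinates, with $\|w\|_\infty\le r$. These functions increase with $j$ and are subharmonic in each coordinate. Lemma 9, applied to $f_{j-1}$ in coordinate $j$, gives
$$\int_0^1(f_j-f_{j-1})\,dX_j\le Cr\log(2/r)\int_0^1|f_0|\,dX_j.$$

Under B′, the density of $X$ is at most $\phi q_j$, for a probability density $q_j\le\phi^N$ that does not depend on coordinate $j$. To obtain $q_j$, replace that entry, or its row, by an independent uniform one. Summing over $j$ and using (a), we get
$$\mathrm E(f_N-f_0)(X)\le CBN^2\phi\log(2\phi)\,r\log(2/r).$$
If $F$ has a zero within $r/2$ of $X$, the Schwarz lemma on the complex line through $X$ and that zero gives $(f_N-f_0)(X)\ge\log2$. Markov's inequality completes the proof. ∎

### Proof of Proposition 5

In this proof the constants are absolute, and "poly" denotes a fixed power of $nd\phi(h+h^{-1})/\delta$.

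*Resultants.* Let $\chi(\theta)=\det(\theta D-K)$, and let $\chi_i$ be the minor obtained by deleting row and column $i$. Taking resultants with formal degrees $n$ and $n-1$, set
$$F_0=\mathrm{Res}(\chi,\chi'),\qquad F_i=\mathrm{Res}(\chi,\chi_i),\qquad \Psi_i(t)=\mathrm{Res}(\chi,t\chi'-\chi_i).$$
These are integer polynomials in the entries of $K$ (and in $t$), so they are entire functions of $X$. Where $F_0\ne0$, the polynomial $\chi$ has $n$ simple roots, and
$$\Psi_i(t)=F_0\prod_l(t-t_{li}),\qquad t_{li}=\chi_i(\theta_l)/\chi'(\theta_l),\qquad |F_i|=|F_0|\prod_l|t_{li}|.\tag{6}$$
For real data, $\chi_i/\chi=\sum_lv_{li}^2/(\theta-\theta_l)$. Hence $t_{li}=v_{li}^2$, which is at most 1 because $D_{ii}\ge1$.

Suppose all entries of $K$ have modulus at most $M\ge1$. Hadamard's inequality for the Sylvester matrix gives $|\Psi_i(t)|\le(2nM)^{3n^2}$ on $|t|=1$. By Jensen's formula,
$$|F_0|,\ |F_i|,\ |F_0t_{li}|\le(2nM)^{3n^2}.\tag{7}$$
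When $\|\mathrm{Im}\,X\|_\infty\le4$ we may take $M=e^{32d/h^2}$. Write $e^{B_0}$ for the resulting bound, so that $B_0\le\mathrm{poly}$.

*A point where the resultants are not too small.* Place the points at $x_j=(j-1)se_1$. Then $K_{jl}=q^{(j-l)^2}$ with $q=e^{-s^2/2h^2}$. As $q\downarrow0$, the matrix $L/q$ tends to the Laplacian of a path. The three-term recurrence shows that no eigenvector of this limit vanishes at vertex 1, and therefore its spectrum is simple. The same holds for $L$ when $q$ is small. So, on this family, $F_0$ and $F_1$ are nonzero integer polynomials in $q$.

A nonzero integer polynomial has modulus at least 1 somewhere on $|q|=1$. Every such $q$ arises from a complex $s$ with $|s|\le3h$. On $|s|<12h$, (7) bounds both resultants by $e^{Cn^4}$. For $i=0,1$, apply Lemma 9 to $\log|F_i|-Cn^4$ in the variable $z=s/(3h)$, with $\mathcal E=[0,\min(1,1/(3hn))]$. We obtain a real $s\in[0,1/n]$, and hence a data set in $Q$, at which
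$$\log|F_i|\ge-Cn^4\log(2+hn).$$
Relabeling the points gives the same conclusion for every $i$. In particular, the spectrum is almost surely simple.

*Conclusion.* Lemma 10 applies to each $e^{-B_0}F_i$, with $B\le\mathrm{poly}$. So there is $r_0\ge1/\mathrm{poly}$, $r_0\le1/2$, such that with probability at least $1-\delta$, for all $0\le i\le n$:

- $F_i$ has no zero in the complex polydisc of radius $r_0$ about $X$;
- $B_0-\log|F_i(X)|\le\mathrm{poly}$.

On this polydisc the $\theta_l$ are holomorphic, and the $t_{li}$ are holomorphic and nonzero. The functions $B_0-\log|F_0|$ and $B_0-\log|F_0t_{li}|$ are thus nonnegative, and harmonic on complex lines. Both are at most poly at $X$, since (6) and $t_{li}\le1$ give $|F_0t_{li}|\ge|F_i|$ there.

By Harnack's inequality, each changes by at most $\mathrm{poly}\cdot\|W\|_\infty$ between $X$ and $X+W$ when $\|W\|_\infty\le r_0/2$. Subtracting,
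$$|\log(\tilde v_{li}^2/v_{li}^2)|\le\mathrm{poly}\cdot\|W\|_\infty .$$
Choose the eigenvectors continuously along the real segment from $X$ to $X+W$. No entry vanishes on the way, so no entry changes sign. Taking the exponent in $\Lambda$ large enough proves the claim. ∎

### Proof of Lemma 2

The first inequality follows from $\rho\le\gamma\le\nu$.

*A smooth part of the sample.* Take $J$ from Lemma 8. Let $b_j$ be the density $\prod_a2\sin^2(\pi x^{(a)})$ on $Q$, rescaled to $Q_j$. Since $J^{-1}\sum_jb_j\le2^d$, we can sample from $\mu$ by choosing each $b_j$ with probability $2\alpha/J$, and a residual density otherwise. Let $I_j$ index the points drawn from $b_j$. Outside an event of probability $Ce^{-cn}$, all $|I_j|\ge\alpha n/J$. Condition on such index sets. The data are then regular, and $\gamma>0$ almost surely by the preceding proof.

Fix a move, and decompose $\mathbb R^{nd}$ into lines in its direction. On each line, let $q(t)$ be the conditional joint density. It is a $C^1$ function supported on an interval. Write $\iint$ for integration over this interval and then over lines, normalized so that $\iint q=1$. The scores $\partial_a\log b_j(x_i)$ are independent and centered with finite variance, so
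$$\iint|q'|=\mathrm E\Big|\sum_{i\in I_j}\partial_a\log b_j(x_i)\Big|\le C\sqrt n.\tag{8}$$

*The mean inverse gap.* The entries of $D^{-1}K$ are at least $c/n$, so $1-\theta_2\ge c$. The sum $\theta_1+\theta_2=1+\theta_2$ is the maximum of $\mathrm{tr}(\Pi T)$ over orthogonal projections $\Pi$ of rank two. Hence $\theta_2(t)+Ct^2$ is convex. Where $\gamma>0$,
$$\ddot\theta_2=\langle g,\ddot Tg\rangle+2\langle\dot Tg,R\dot Tg\rangle\ge-C+2\|\Pi_3\dot Tg\|^2/\nu,$$
where $\Pi_3$ projects onto the eigenspace of $\theta_3$. By convexity, $\ddot\theta_2+C$ is a nonnegative measure on the whole interval. Integrating it against $q$ by parts, and using $|\dot\theta_2|\le C$, gives
$$\iint\frac{\|\Pi_3\dot Tg\|^2}{\nu}\,q\le C\iint(q+|q'|)\le C\sqrt n.$$
Summing over the moves and using Lemma 8, we obtain
$$\mathrm E(1/\gamma)\le C\sqrt n.\tag{9}$$

*The label at $y$.* By (9), $\mathrm P(\gamma\le2\tau)\le C\sqrt n\,\tau$. If instead $\rho(y)\le\tau<\gamma/2$, then (4) gives $S(y)\le2\|Rk_y\|$. By Lemma 8, some move then satisfies
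$$\gamma>0,\qquad\rho(y)\le\tau,\qquad|\langle Rk_y,\dot Tg\rangle|\ge c_0S(y)/2.\tag{10}$$

Fix a move and a line, and let $\mathcal B$ be the set of $t$ in the support of $q$ where (10) holds. For $t\in\mathcal B$, put $\mathcal I_t=[t,t+c_1\gamma(t)]$, where $c_1$ is a small constant. Suppose $t'\in\mathcal B\cap\mathcal I_t$. Apply Lemma 7 at $t$, with $V=(t'-t)\dot T+O((t'-t)^2)$. For $c_1$ small enough,
$$S(y)\big(c_0(t'-t)/4-\tau\big)\le|(g+z)(y)|\le\|g+z\|\,\tau S'(y)\le4\tau S(y).$$
Therefore $t'-t\le C\tau$. It follows that, for every $s$, the set $\{t\in\mathcal B:s\in\mathcal I_t\}$ has diameter at most $C\tau$.

We have $\gamma(s)\le2\gamma(t)$ for all $s\in\mathcal I_t$ in the support of $q$. Hence
$$q(t)\le\int_{\mathcal I_t}\Big(\frac{q(s)}{|\mathcal I_t|}+|q'(s)|\Big)ds\le C\int_{\mathcal I_t}\Big(\frac{q(s)}{\gamma(s)}+|q'(s)|\Big)ds.$$
Integrating over $t\in\mathcal B$ and exchanging the integrals gives $\int_{\mathcal B}q\le C\tau\int(q/\gamma+|q'|)$. Now integrate over lines, use (8) and (9), and sum over the moves. ∎

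### Proof of Lemma 3

We may assume $n$ is large. Let a superscript $(i)$ denote quantities computed without $x_i$; they are independent of $(x_i,w_i)$. Put $\epsilon_i=\|\hat T-T\|+\|T-T^{(i)}\|$, and note that the second term is at most $C/n$. Suppose that:

1. $\tilde x_i\in Q$;
2. $\rho^{(i)}(x_i)>8\epsilon_i$ and $\rho^{(i)}(\tilde x_i)>8\epsilon_i$;
3. $g^{(i)}$ has no zero on the segment from $x_i$ to $\tilde x_i$.

Orient $g$ and $\hat g$ to have positive inner product with $g^{(i)}$. By Lemma 7, $g(x_i)$ and $\hat g(\tilde x_i)$ have the same sign, and $\langle g,\hat g\rangle>0$. This relative orientation does not depend on $i$. It therefore suffices to bound the probability that one of the three conditions fails.

Condition 1 fails with probability at most $C\ell$.

For condition 2, let $y$ be $x_i$ or $\tilde x_i$. Chebyshev's inequality given $(X,w_i)$, followed by Lemma 2 given $y$, yields
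$$\mathrm P\big(y\in Q,\ \rho^{(i)}(y)\le8\epsilon_i\big)\le\mathrm E\Big[\mathbf 1_{y\in Q}\min\Big(1,\frac{C(\epsilon+1/n)^2}{\rho^{(i)}(y)^2}\Big)\Big]\le C\sqrt n\,(\epsilon+1/n).$$

For condition 3, fix $w_i=r\omega$ with $\|\omega\|=1$, and fix the other points. By Lemma 8, $\max_Q|g^{(i)}|\ge c$ outside an event of probability $Ce^{-cn}$. Let $Z(x)$ count the zeros of $t\mapsto g^{(i)}(x+t\omega)$ in $[-1,1]$. Jensen's formula gives $Z(x)\le C+C\log(1/|g^{(i)}(x)|)$. Lemma 10(a), rescaled to $\Omega$, then gives $\int_\Omega Z\le C$.

On a line parallel to $\omega$, each zero within distance 1 of $Q$ contributes 2 to the integral of $Z$. It violates condition 3 for a set of starting points of length at most $r$. The conditional failure probability is thus at most $Cr$, whose mean is at most $C\ell$. ∎

### Proof of Proposition 1

We may assume $\sqrt n\,\sigma^2\le1$. Replace each $w_i$ by $w_i\mathbf 1\{\|w_i\|\le1\}$. This changes the data with probability at most $Cn\sigma^4\le C\sqrt n\,\sigma^2$, and afterwards $\|\mathrm Ew_i\|\le d\sigma^2$.

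Given $X$, the vectors $\xi_i=\delta_{\tilde x_i}-\delta_{x_i}\in\mathcal F^*$ are independent. Taylor's theorem gives $\|\xi_i\|_*\le C\|w_i\|$ and $\|\mathrm E[\xi_i\mid X]\|_*\le C\sigma^2$. Since $\mathcal F^*$ is a Hilbert space, the empirical measure $\tilde\mu_n$ of $\tilde X$ satisfies
$$\mathrm E\big[\|\tilde\mu_n-\mu_n\|_*^2\mid X,w_i\big]\le C(\sigma^4+\sigma^2/n+1/n^2).$$
Lemma 3 with $\hat T=T_{\tilde\mu_n}$ gives $\mathrm E\eta\le C(\sqrt n\,\sigma^2+\sigma+n^{-1/2})$. The middle term is the geometric mean of the other two. ∎

### Proof of Proposition 4

Given $x_i$, the point $\tilde x_i-(m+\frac12\mathbf 1)\Delta$ is uniform on the box $x_i-\Delta(m+[0,1]^d)$. These boxes tile the orthant below $x_i$. The integral of $\partial_1\cdots\partial_d(\zeta\psi)$ over that orthant is $\psi(x_i)$.

The inner sum in (3), multiplied by $\Delta^d$, is therefore a Riemann sum with mean exactly $\psi(x_i)$ and error at most $C\Delta\|\psi\|_{C^{d+1}}$. So, given $X$, the difference $\hat\mu-\mu_n$ is an average of $n$ independent centered vectors of norm at most $C\Delta$. For $\Delta\le c$, the functional $\hat\mu$ lies in the neighborhood where (1) is defined and Lipschitz. Lemma 3 applies with $\epsilon=C\Delta/\sqrt n$ and $\ell=C\Delta$. ∎

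### Proof of Proposition 6

*A tie that noise breaks.* Move the origin to the center of $Q$. Fix $0<a_1<a_2\le\min(h/2,1/4)$, and let $q_j=e^{-a_j^2/2h^2}$. Let $t_1\in[\frac12,2]$, $t_2=1$, and let $p>0$ be small. For $j=1,2$, place mass $p_j=pt_jq_j/(1-q_j^4)$ at each of $\pm a_je_j$, and place the remaining mass at 0. Call this measure $\pi$.

The normalized function $u_j\propto k_{a_je_j}-k_{-a_je_j}$ is an eigenfunction of $T_\pi$, with eigenvalue
$$p_j(1-q_j^4)/D_\pi(a_je_j)=pt_j+O(p^2).$$
The trace of $T_\pi$ is $\pi(1/D_\pi)=1+2\sum_jp_j(q_j^{-1}-q_j)+O(p^2)$. So the eigenvalues other than these two and 1 sum to
$$p\sum_jt_j\frac{1-q_j^2}{1+q_j^2}+O(p^2)\le\frac{3p}8+O(p^2).$$
For small $p$, therefore, $u_1$ and $u_2$ carry the second and third eigenvalues.

Define $\beta(\psi)=\frac12\pi(\sum_a\partial_a^2\psi)$ and $\Gamma_{jl}=\beta(A_{u_j,u_l})$. By symmetry, $\Gamma$ is diagonal. Since $u_j(0)=0$, the second term in (2) is $O(p)$ together with its derivatives. Hence, as $p\to0$,
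$$\Gamma_{jj}\to\|\nabla u_j(0)\|^2=\frac{a_j^2}{h^4\sinh(a_j^2/h^2)}.$$
This is strictly decreasing in $a_j$. Fix $p$ so small that $\Gamma_{11}\ne\Gamma_{22}$ for all $t_1$.

Now spread each atom uniformly over a small cube, and mix in a small multiple of the uniform distribution on $Q$. The reflection symmetries persist. Let $u_j$ now be the top eigenfunction that is odd in coordinate $j$ and even in the others. The eigenvalues, the $u_j$ and $\Gamma$ change arbitrarily little, uniformly in $t_1$.

The two eigenvalues are in opposite orders at $t_1=\frac12$ and $t_1=2$, so they coincide at an intermediate value. This gives a distribution $\mu$ satisfying B, whose second eigenvalue has multiplicity exactly two, and for which $\Gamma_{11}\ne\Gamma_{22}$. The map $u=(u_1,u_2)$ vanishes at 0 and has rank two there. Hence the law of $u(x_i)$ dominates a multiple of Lebesgue measure on a disc about 0.

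*Part (a).* Let $C_0n^{-1/2}\le\sigma\le1/C_0$, where $C_0$ is chosen last. Put $s=\sqrt n\,\sigma^2$ and $s_*=\min(s,1)$. Then $n\ge C_0^4$ and $\sigma\le s_*/C_0$. Let $M$ and $\tilde M$ be the compressions of $\sqrt n(T-T_\mu)$ and $\sqrt n(T_{\tilde\mu_n}-T_\mu)$ to the span of $u_1,u_2$.

By (2), $M_{12}=n^{-1/2}\sum_iA_{u_1,u_2}(x_i)+O_p(n^{-1/2})$. The summands are centered, and they have positive variance by Step 2 of Lemma 8. By the central limit theorem, Taylor's theorem and Chebyshev's inequality, the following hold together with probability at least $3/4$:
$$|M_{12}|\ge c,\qquad\|\mu_n-\mu\|_*\le Cn^{-1/2},\qquad\|\tilde\mu_n-\mu_n-\sigma^2\beta\|_*\le C(\sigma^3+\sigma/\sqrt n).$$
On this event, $\tilde M=M+s(\Gamma+O(1/C_0))$.

Put $z=M_{11}-M_{22}+2\mathrm iM_{12}$. The eigenvalues of $M$ differ by $|z|$, and its top eigenvector has angle $\frac12\arg z$. Define $\tilde z$ likewise. We have $|\mathrm{Im}\,z|\ge c$, $|z|\le C$, and
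$$\tilde z=z+s\big(\Gamma_{11}-\Gamma_{22}+O(1/C_0)\big).$$
For large $C_0$, this gives $|\mathrm{Im}(\tilde z\bar z)|\ge cs$ and $c(1+s)\le|\tilde z|\le C(1+s)$. So the unit top eigenvectors $\mathbf a,\tilde{\mathbf a}$ of $M,\tilde M$, suitably signed, make an angle in $[cs_*,\pi/2]$.

Each of the two perturbations $V$ of $T_\mu$ has $\|V\|\le C\sigma$, and its compression has an eigenvalue gap of at least $c\|V\|$. Eliminating the orthogonal complement of $u_1,u_2$ from the eigenvalue equation changes the compression by $O(\|V\|^2)$. The second eigenfunction is therefore within $O(\|V\|)$ of the top eigenvector of the compression. Uniformly in $i$,
$$g(x_i)=\mathbf a\cdot u(x_i)+O(\sigma),\qquad\tilde g(\tilde x_i)=\tilde{\mathbf a}\cdot u(x_i)+O(\sigma).$$

For a small constant $c_2$, consider the two planar regions
$$\{y:\mathbf a\cdot y\ge c_2s_*,\ \tilde{\mathbf a}\cdot y\le-c_2s_*\},\qquad\{y:\mathbf a\cdot y\ge c_2,\ \tilde{\mathbf a}\cdot y\ge c_2\}.$$
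Under the law of $u(x_i)$ they have mass at least $cs_*$ and $c$, respectively. Intersections of two half-planes form a VC class. So, with probability at least $3/4$, all their empirical masses are within $Cn^{-1/2}\le Cs_*/C_0^2$ of the true ones. For large $C_0$, the two labelings disagree on the first region and agree on the second. Hence $\eta\ge cs_*$ with probability at least $1/2$.

*Part (b).* Use the smoothed distribution with $t_1=2$. Its second eigenvalue is simple, with eigenfunction $u_1$. With probability at least $3/4$, we have $\|g-u_1\|\le Cn^{-1/2}$ for a suitable sign of $g$. In a fixed ball about 0, $u_1(x)/x^{(1)}\ge c$. So, when $\Delta\ge Cn^{-1/2}$, the points of this ball with $|x^{(1)}|\ge\Delta/8$ are labeled by the sign of $x^{(1)}$.

The messages and dithers are determined by $\tilde X$. With probability $1-e^{-cn\Delta}$, at least $cn\Delta$ indices have $\tilde x_i$ in the ball of half the radius and $|\tilde x_i^{(1)}|\le\Delta/4$. Given $\tilde X$, the corresponding $x_i$ are independent, with densities comparable to the uniform density on the cube of side $\Delta$ about $\tilde x_i$. Each of the events $x_i^{(1)}\ge\Delta/8$ and $x_i^{(1)}\le-\Delta/8$ thus has conditional probability at least $c$.

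By Chernoff's bound, with probability $1-2e^{-cn\Delta}$, a labeling computed from $\tilde X$ contradicts these signs on at least $cn\Delta$ points under both namings of the clusters. Therefore $\mathrm E\eta\ge c\Delta$. ∎
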